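\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{Sampling with non-conservative forces: an exponential worst-case cost despite a good reaction coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free energy methods, such as the Adaptive Biasing Force algorithm, rest on the principle that a good reaction coordinate removes the exponential cost of metastability. We show that, in the worst case, this principle fails for non-conservative forces, whatever the algorithm. We consider overdamped Langevin dynamics on $\IR^n$ at inverse temperature $\beta$, with a Lipschitz and confining force and a scalar linear reaction coordinate. We assume that the orthogonal dynamics is contractive, that its influence on the reaction coordinate is weak, and that the conditional measures of the steady state satisfy a log-Sobolev inequality with a constant of order $\beta$. For conservative forces of this class, sampling takes polynomially many force evaluations. For general ones it takes at least $e^{c\min(n,\beta)}$ when $n$ and $\beta$ are large. For $\beta\le n\le e^\beta$, direct simulation is thus optimal up to the constant in the exponent. If the force is within $\varepsilon\le 1$ of an explicit double-well gradient, $e^{c\min(n,\beta\varepsilon)}$ evaluations are still needed, once this exponent is large, just to tell which well carries most of the mass. Giving the algorithm a program for the force does not make the problem polynomial, unless $\mathsf{NP}\subset\mathsf{P/poly}$.
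\end{abstract}

\section{Introduction}
\label{sec:intro}

Sections~\ref{subsec:setting} and~\ref{subsec:rc} recall the sampling problem and explain why a reaction coordinate solves it for conservative forces. Section~\ref{subsec:nc} raises the same question for non-conservative forces, and describes our answer.

\subsection{Setting}
\label{subsec:setting}

Given a force $\cF:\IR^n\to\IR^n$ and an inverse temperature $\beta=1/(k_BT)$, consider the \textit{overdamped Langevin dynamics}
\begin{equation}\label{eq:langevin}
\dd Z_t=\cF(Z_t)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t .
\end{equation}
The goal is to sample its invariant probability measure $\mu_\cF$. If the force is \textit{conservative}, that is $\cF=-\nabla V$, this is the Gibbs measure $\mu_V\propto e^{-\beta V}$. Otherwise $\mu_\cF$ is a \textit{non-equilibrium steady state}, for which there is in general no formula. This happens for driven systems, and also when a conservative force is only computed approximately.

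The cost of a simulation is measured by the number of evaluations of $\cF$. When there are several metastable states, the time between transitions is exponential in $\beta$ (the \textit{Arrhenius law}), and so is the cost of a direct simulation of~\eqref{eq:langevin}.

\subsection{Reaction coordinates and free energy methods}
\label{subsec:rc}

Write $z=(x,y)\in\IR\times\IR^{n-1}$ and $\cF=(\cF_1,\cF_2)$ accordingly, and take $\xi(x,y)=x$ as a \textit{reaction coordinate}. The \textit{free energy} $A_\cF$ and the \textit{conditional measures} $\mu_{\cF,x}$ are defined by
\[
\mu_\cF(\dd x,\dd y)=e^{-\beta A_\cF(x)}\,\mu_{\cF,x}(\dd y)\,\dd x .
\]
For a conservative force, $\mu_{\cF,x}$ is the invariant measure of the dynamics of $y$ with $x$ frozen, and
\begin{equation}\label{eq:meanforce}
A_\cF'(x)=-\int\cF_1(x,y)\,\mu_{\cF,x}(\dd y).
\end{equation}
Hence $A_\cF$ can be computed without waiting for any rare transition, provided that the conditional measures are not metastable. Thermodynamic integration, umbrella sampling and the Adaptive Biasing Force (ABF) method~\cite{DP,HC} all exploit this fact.

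The usual mathematical definition of a good reaction coordinate is therefore a log-Sobolev inequality for $\mu_{\cF,x}$, uniform in $x$. Its constant governs the convergence rate of ABF obtained by Leli\`evre, Rousset and Stoltz~\cite{LRS}. Under such an inequality and regularity assumptions, Lee, Santana-Gijzen and Weare~\cite{LSW} recently proved that umbrella sampling has a polynomial cost.

\subsection{The non-conservative case}
\label{subsec:nc}

Leli\`evre, Maurin and Monmarch\'e~\cite{LMM} studied ABF on the torus with a general force. They proved that the histogram of $\xi$ becomes flat, and that a stationary state exists. They also proved exponential convergence under a weak coupling condition $M\beta<2\rho$, where $M$ is a Lipschitz constant of $\cF_1$ and $\rho$ is a conditional log-Sobolev constant. However, as they observe in~\cite[Remark 2]{LMM}, the limit of the algorithm is in general not $A_\cF$. For a force close to a gradient, they bound the distance from the limit of the projected algorithm to the free energy of that gradient~\cite[Proposition 3]{LMM}.

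This leaves a basic question. \emph{Given a good reaction coordinate, can some other algorithm compute the true objects $\mu_\cF$ and $A_\cF$ at a cost that escapes the Arrhenius law?} The difficulty of variance reduction out of equilibrium is well known, see~\cite[Section 5]{LS} and~\cite{RS}. There are nevertheless natural candidates, such as weighted ensemble~\cite{HK} and non-equilibrium umbrella sampling~\cite{WBD,DMTVW}, and convergence results are available for some stratified schemes~\cite{EM}.

We prove that, in the worst case over high-dimensional forces, the answer is no. This remains true when the reaction coordinate is good in three senses at once (Assumption~\ref{assu:rc}), and when the force is $\mathcal C^1$-close to an explicit gradient. In this sense, the discrepancy noticed in~\cite{LMM} cannot be repaired by a better algorithm.

Exponential lower bounds are known for multimodal Gibbs measures when no reaction coordinate is given~\cite{GLR,HZ}. They hide a part of the mass in a small random region, and we borrow this hiding argument. Here the mass cannot be hidden: both wells are known, and the conditional measures are not allowed to be metastable. We hide instead a weak push along the transition path. That the weights of the wells of a steady state depend on the force in rarely visited regions goes back to Landauer~\cite{Landauer} and to the theory of Freidlin and Wentzell~\cite{FW}.

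The difficulty is to change these weights without spoiling the reaction coordinate. A push that matters must carry most of the trajectories which cross the barrier, and these tend to form a second mode of the conditional measures. Two observations allow us to avoid this. First, if $\xi$ is slightly tilted with respect to the transition path, then the modes of the conditional measures lie on one side of the path, and the push can be placed on the other side. Second, the push can be tuned so that it changes the odds of the wells by exactly a prescribed factor. This tuning yields bounds on the stationary density which are uniform in $\beta$ and $n$, including near the saddle point.

\medskip
\noindent\textbf{Outline of this paper.} The assumptions and the results are stated in Section~\ref{sec:results}. In Section~\ref{sec:density} we construct the perturbed force and estimate its stationary density. Section~\ref{sec:lsi} establishes the log-Sobolev inequality for its conditional measures. The complexity bounds are deduced in Section~\ref{sec:complexity}.

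\section{Main results}
\label{sec:results}

\subsection{Assumptions and preliminary inequalities}
\label{subsec:prelim}

For two probability measures, we write $\|\nu-\mu\|_{TV}=\sup_B|\nu(B)-\mu(B)|$ and, if $\nu\ll\mu$,
\[
\cH(\nu|\mu)=\int\ln\frac{\dd\nu}{\dd\mu}\,\dd\nu,\qquad I(\nu|\mu)=\int\Big|\nabla\ln\frac{\dd\nu}{\dd\mu}\Big|^2\dd\nu .
\]
We say that $\mu$ satisfies $LSI(\rho)$ if $\cH(\nu|\mu)\le I(\nu|\mu)/(2\rho)$ for all such $\nu$. The following facts can be found in~\cite[Chapter 5]{BGL}.
\begin{itemize}
\item[$\triangleright$] A measure proportional to $e^{-\Phi}$ with $\nabla^2\Phi\ge\rho$ satisfies $LSI(\rho)$, and $LSI(\rho)$ is stable under products.
\item[$\triangleright$] (Holley--Stroock) Multiplying a density by $e^w$, with $|w|\le B$, divides $\rho$ by at most $e^{2B}$.
\item[$\triangleright$] (Rothaus) A Poincar\'e inequality and a defective inequality $\cH(\cdot|\mu)\le C_1I(\cdot|\mu)+C_2$ imply $LSI(\rho)$, with $\rho$ depending only on the three constants.
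\end{itemize}
Derivatives are measured in operator norm, and we always assume $n\ge2$ and $\beta\ge1$.

\begin{assu}\label{assu:reg}
The force $\cF$ is smooth and $2$-Lipschitz, $\cF(0)=0$, and for all $z,z'\in\IR^n$,
\[
(\cF(z)-\cF(z'))\cdot(z-z')\le|z-z'|-\tfrac18|z-z'|^2 .
\]
\end{assu}

Under Assumption~\ref{assu:reg}, the measure $\mu_\cF$ exists, is unique and has a smooth positive density. By It\^o's formula, $\int|z|^2\dd\mu_\cF\le Cn$, and $\sup_t\IE|Z_t|^2\le Cn$ if $Z_0=0$. Moreover, by Eberle's theorem~\cite{Eberle}, the semigroup $P^\cF_t$ of~\eqref{eq:langevin} satisfies
\begin{equation}\label{eq:eberle}
W_1(\nu P^\cF_t,\nu'P^\cF_t)\le e^{C\beta}\exp\big(-te^{-C\beta}\big)\,W_1(\nu,\nu'),
\end{equation}
where $W_1$ is the Wasserstein distance and $C$ is an absolute constant. If $\cF'$ also satisfies Assumption~\ref{assu:reg}, a synchronous coupling gives $W_1(\mu_{\cF'}P^\cF_1,\mu_{\cF'})\le e^2\|\cF-\cF'\|_\infty$. Summing~\eqref{eq:eberle} over integer times, we get, with a larger $C$,
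\begin{equation}\label{eq:stab}
W_1(\mu_\cF,\mu_{\cF'})\le e^{C\beta}\|\cF-\cF'\|_\infty .
\end{equation}

The next assumption, which depends on a parameter $\rho_0>0$, says that $\xi$ is a good reaction coordinate.

\begin{assu}\label{assu:rc}
With $\rho=\rho_0\beta$, the following holds for all $x\in\IR$.
\begin{itemize}
\item[(i)] The frozen dynamics is contractive: $(\cF_2(x,y)-\cF_2(x,y'))\cdot(y-y')\le-\frac12|y-y'|^2$ for all $y,y'$.
\item[(ii)] The conditional measure $\mu_{\cF,x}$ of the steady state satisfies $LSI(\rho)$.
\item[(iii)] The coupling is weak: $y\mapsto\cF_1(x,y)$ is $M$-Lipschitz, with $M\beta\le\rho$.
\end{itemize}
\end{assu}

For a conservative force, (i) implies (ii) with $\rho_0=1/2$, so $\rho\propto\beta$ is the natural scaling. Condition (iii) is modelled on the condition of~\cite[Theorem 3]{LMM}, in which $\rho$ refers to the biased stationary state.

An \textit{algorithm with $N$ evaluations} chooses at most $N$ points of $\IR^n$, adaptively and using a random seed, receives the value of $\cF$ at each of them, and returns an output. It knows $n$, $\beta$ and the class of forces under consideration, and its other computations are free. This covers all implementations of adaptive biasing, stratification, splitting or minimum action methods that access the model through its force. Our lower bounds are unchanged if an evaluation also returns all the derivatives of $\cF$.

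\subsection{Statements of the results}
\label{subsec:statements}

Our reference potential is a symmetric double well, rotated by an angle $\alpha\in(0,1/4]$. Define orthonormal coordinates $(a,p)\in\IR\times\IR^{n-1}$ by
\[
a=x\cos\alpha-y_1\sin\alpha,\qquad p=(x\sin\alpha+y_1\cos\alpha,\ y_2,\dots,y_{n-1}),
\]
and from now on let
\begin{equation}\label{eq:V}
V=U(a)+\frac{|p|^2}2,\qquad U(a)=\frac18\Big(\frac{a^2}2-2\ln\cosh a\Big).
\end{equation}

\begin{theo}\label{thm:main}
Let $\delta\in(0,1/4)$. There exist $\rho_0,\alpha,c,C>0$, depending only on $\delta$, such that the following holds. Let $\varepsilon\in(0,1]$ and assume that $D:=\min(n,\beta\varepsilon)\ge C$. Then there is a family of forces $\cF^{\theta,\pm}$ on $\IR^n$, indexed by a sign and by a point $\theta$ of a sphere, with these properties.
\begin{itemize}
\item[(i)] Each force satisfies Assumptions~\ref{assu:reg} and~\ref{assu:rc}, and $G=\cF^{\theta,\pm}+\nabla V$ satisfies
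\[
\|G\|_\infty\le\varepsilon,\qquad\|\nabla G\|_\infty\le\sqrt\varepsilon,\qquad\|\nabla^2G\|_\infty\le C .
\]
\item[(ii)] The steady state of $\cF^{\theta,\pm}$ gives mass at least $1-\delta$ to $\{\pm x>3/2\}$.
\item[(iii)] Fix a sign and an algorithm with at most $e^{cD}$ evaluations, and draw $\theta$ uniformly. With probability at least $1-e^{-cD}$ over $\theta$ and the seed, the algorithm returns the same output for $\cF^{\theta,\pm}$ as for $-\nabla V$.
\end{itemize}
\end{theo}

Such an algorithm guesses the dominant well with probability at most $\frac12+e^{-cD}$. Moreover, with high probability any convergence diagnostic that it computes takes the same value as in the conservative case. Let
\[
\Delta_\cF=\beta^{-1}\ln\frac{\mu_\cF(x<0)}{\mu_\cF(x>0)}
\]
be the free energy difference between the wells.

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, consider an algorithm with at most $e^{cD}$ evaluations. If it returns a point of $\IR^n$, then for some force $\cF$ of the family the law of this point is at total variation distance at least $\frac12-2\delta$ from $\mu_\cF$. If it returns a number, then for some $\cF$ of the family this number differs from $\Delta_\cF$ by at least $\beta^{-1}\ln(\delta^{-1}-1)$, with probability at least $\frac12-\delta$.
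\end{cor}

In the next two theorems, $\rho_0$ is the constant given by Theorem~\ref{thm:main} for $\delta=1/10$. Let $N(n,\beta)$ be the least number of evaluations with which an algorithm can sample $\mu_\cF$ within total variation distance $1/4$, for all $\cF$ satisfying Assumptions~\ref{assu:reg} and~\ref{assu:rc}. Let $N_{\rm cons}(n,\beta)$ be the same quantity when $\cF$ is also required to be conservative.

\begin{theo}\label{thm:arrhenius}
There are absolute constants $c,C>0$ such that, if $\min(n,\beta)\ge C$,
\[
N_{\rm cons}(n,\beta)\le(n\beta)^C\qquad\text{and}\qquad e^{c\min(n,\beta)}\le N(n,\beta)\le n^2e^{C\beta}.
\]
The last bound is achieved by the Euler scheme for~\eqref{eq:langevin}. In particular, $\ln N(n,\beta)$ is of order $\beta$ when $C\le\beta\le n\le e^\beta$.
\end{theo}

The two upper bounds follow from standard results, and are included to show the separation. The lower bound is the new part.

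The obstruction is not due to the black-box model. By a \textit{program} for $\cF$ we mean one that computes $\cF(z)$ within $2^{-j}$ at any rational point $z$. Its running time must be bounded by a fixed, sufficiently large polynomial in $j$, the size of $z$ and the length of the program.

\begin{theo}\label{thm:np}
Fix $\varepsilon\in(0,1]$. Suppose that a randomized polynomial-time algorithm takes integers $n,\beta$ in unary and a program for $\cF$. Suppose that it returns $\mu_\cF(x>0)$ within $1/10$, with probability at least $2/3$, whenever $\cF$ satisfies Assumptions~\ref{assu:reg} and~\ref{assu:rc} and is uniformly within $\varepsilon$ of a conservative force. Then $\mathsf{NP}\subset\mathsf{P/poly}$.
\end{theo}

Finally, $\beta\varepsilon$ is the right parameter for the onset of hardness.

\begin{prop}\label{prop:small}
There is an absolute constant $C$ such that, for $V$ given by~\eqref{eq:V} and all $\cF$ satisfying Assumption~\ref{assu:reg},
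$\|\mu_\cF-\mu_V\|_{TV}\le C\beta\|\cF+\nabla V\|_\infty$.
\end{prop}

Thus, for this potential and for $\beta$ polynomial in $n$, a non-conservative term of size $\varepsilon\ll k_BT$ can be ignored, while the effect of a term of size $\varepsilon\gg k_BT\ln n$ cannot in general be computed at polynomial cost.

\begin{rem}
These are worst-case results, and they do not say that a given physical model is hard. The constant $\rho_0$ depends on $\delta$, so the free energy error in Corollary~\ref{cor:main} is an arbitrary but fixed multiple of $k_BT$. We do not prove an upper bound of order $e^{C\beta\varepsilon}$ for small $\varepsilon$, and we have not tried to optimize the constants.
\end{rem}

\section{The perturbed force and its stationary density}
\label{sec:density}

We define the force in Section~\ref{subsec:construction} and prove rough bounds on its stationary density in Section~\ref{subsec:rough}. They are refined in Section~\ref{subsec:fine}. The amplitude of the perturbation is chosen in Section~\ref{subsec:amplitude}.

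\subsection{Construction}
\label{subsec:construction}

We have $|U''|\le1/8$, and $U'U'''$ is bounded. The critical points of $U$ are $0$ and the two minima $\pm a_*$, with $1.9<a_*<2$. Set
\[
J=[-\tfrac32,-\tfrac12],\qquad J'=[-\tfrac54,-\tfrac34],\qquad\ell_1=\min_JU'\in(0,1),\qquad\Lambda=2500+600/\ell_1 .
\]
Fix smooth functions $\zeta,\chi$ with values in $[0,1]$, such that $\zeta=1$ on $J'$, $\zeta=0$ outside $J$, $\chi=1$ on $[0,1/20]$ and $\chi=0$ on $[1/10,\infty)$.

In Sections~\ref{sec:density} and~\ref{sec:lsi}, we fix $K\ge2$ and work in dimension $n=d+1$, with
\[
d\ge\max(4,\ln(2K)),\qquad r:=\sqrt{2d/\beta}\le r_0 .
\]
The threshold $r_0>0$ depends only on $K$ and $\alpha$, and will be decreased finitely many times. Note that $\beta^{-1}\le r^2$, so $\beta$ is large. In these two sections, $c$ and $C$ denote \emph{absolute} positive constants.

For a unit vector $\theta\in\IR^{d-1}$, let
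\[
\bv=\frac{(-1,\theta)}{\sqrt2}\in\IR^d,\qquad\IB=\{p\in\IR^d:|p-r\bv|\le r/10\},\qquad\Sigma_\theta=J\times\IB .
\]
For an amplitude $\lambda\in[0,\Lambda]$, and with $\be$ the unit vector of the coordinate $a$, define
\begin{equation}\label{eq:force}
\cF=-\nabla V+g\,\be,\qquad g(a,p)=\lambda r^2\,\zeta(a)^4\,\chi\Big(\frac{|p-r\bv|}r\Big).
\end{equation}
The function $g$ is supported in $\Sigma_\theta$, and
\begin{equation}\label{eq:gbounds}
|g|+|\partial_ag|\le Cr^2,\qquad|\nabla g|+|\nabla\partial_ag|\le Cr,\qquad|\nabla^2g|\le C .
\end{equation}
In the coordinates $(a,p)$ we have $\cF=-(a/8,p)+(\frac14\tanh a+g)\be$, and the last term has norm at most $1/2$. Since also $|\nabla^2V|\le1$, Assumption~\ref{assu:reg} holds.

Let $L=\beta^{-1}\Delta-\nabla V\cdot\nabla=L^a+L^p$ be the unperturbed generator, and $P_t=P^a_tP^p_t$ its semigroup. Here $P^p_t$ is the Ornstein--Uhlenbeck semigroup with invariant measure $\gamma=\mathcal N(0,\beta^{-1}\mathrm{Id})$ on $\IR^d$. A bar denotes the average in $p$, that is $\bar\varphi(a)=\int\varphi(a,p)\gamma(\dd p)$.

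Write $\mu_\cF\propto h\,\mu_V$. The stationary Fokker--Planck equation reads
\begin{equation}\label{eq:h}
Lh=-S,\qquad S=\beta U'gh-\partial_a(gh).
\end{equation}
By uniqueness of $\mu_\cF$, the functions $h$ and $S$ are invariant under the orthogonal transformations of $p$ that fix $\bv$.

\begin{lem}\label{lem:basic}
The function $h$ attains its maximum and its minimum on $\Sigma_\theta$, and $\nabla h$ is bounded. Moreover, $\bar h$ is nondecreasing, and constant on each side of $J$.
\end{lem}

\begin{proof}
Let $h_1=\max_{\Sigma_\theta}h$. Take a smooth Lipschitz function $\Phi$ which vanishes on $(-\infty,h_1]$ and satisfies $\Phi''>0$ on $(h_1,\infty)$. Then $\Phi(h)\in L^1(\mu_V)$ and $L\Phi(h)=\beta^{-1}\Phi''(h)|\nabla h|^2$. Integrate this identity against $\eta(\cdot/R)\mu_V$, where $\eta\ge0$ is a smooth cutoff equal to $1$ near $0$. As $R\to\infty$, the functions $L[\eta(\cdot/R)]$ are uniformly bounded and tend to $0$ pointwise. Hence $\nabla h=0$ on $\{h>h_1\}$, so this set is empty. The minimum is treated in the same way.

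As $h$ and $S$ are bounded, It\^o's formula gives, for all $T\ge0$,
\begin{equation}\label{eq:duhamel}
h=P_Th+\int_0^TP_tS\,\dd t .
\end{equation}
Since $\nabla^2V$ is bounded, $\|\nabla P_t\varphi\|_\infty\le C\sqrt{\beta/t}\,\|\varphi\|_\infty$ for $t\le1$. Thus $\nabla h$ is bounded.

Averaging~\eqref{eq:h} in $p$ gives $L^a\bar h=-\bar S$, that is $(\partial_a-\beta U')(\beta^{-1}\bar h'-\overline{gh})=0$. The second factor is bounded and is a multiple of $e^{\beta U}$, so it vanishes. Hence $\bar h'=\beta\,\overline{gh}$, which is nonnegative and supported in $J$.
\end{proof}

We normalize $h$ so that $\bar h=1$ on the left of $J$, and we call $k(\lambda)\ge1$ the value of $\bar h$ on the right of $J$. This is the factor by which the push changes the odds of the two wells. By symmetry, it does not depend on $\theta$.

\subsection{Preliminary estimates}
\label{subsec:rough}

Set $u=\beta^{-1}\ln h$ and $f=U'g-\beta^{-1}\partial_ag$. Then $S=\beta h(f-g\,\partial_au)$, and~\eqref{eq:h} becomes
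\begin{equation}\label{eq:u}
Lu+|\nabla u|^2-g\,\partial_au+f=0 .
\end{equation}
By~\eqref{eq:gbounds}, there is an absolute constant $C_1$ such that $|\nabla f|^2+9|f|+g^2\le C_1r^2\mathbf 1_{\Sigma_\theta}$. The following lemma is a weighted form of Bernstein's method, in the spirit of Hamilton's gradient estimate~\cite{Hamilton}. It will be used twice.

\begin{lem}\label{lem:bernstein}
Let $\Psi\ge0$ be smooth. Assume that $\Psi\ge C_1r^2$ on $\Sigma_\theta$, and that $18u\le\Psi$ and $L\Psi+2|\nabla\Psi|^2\le2\Psi$ everywhere. Then $|\nabla u|^2\le\Psi-9u$.
\end{lem}

\begin{proof}
Let $\tilde L=L+2\nabla u\cdot\nabla-g\,\partial_a$. Equation~\eqref{eq:u} and its derivative give
\[
\tilde Lu=|\nabla u|^2-f,\qquad\tilde L\nabla u=\nabla^2V\,\nabla u+\partial_au\,\nabla g-\nabla f .
\]
Since $\nabla^2V\ge-1/8$ and $|\nabla g|\le3/8$, we get $\tilde L|\nabla u|^2\ge-2|\nabla u|^2-|\nabla f|^2$. Also,
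\[
\tilde L\Psi\le L\Psi+2|\nabla\Psi|^2+|\nabla u|^2+g^2 .
\]
Hence $Q=|\nabla u|^2+9u-\Psi$ satisfies $\tilde LQ\ge6|\nabla u|^2-3\Psi\ge6Q$.

By Lemma~\ref{lem:basic}, $Q$ is bounded from above and the drift of $\tilde L$ grows at most linearly. For $s>0$, the function $Q-s\ln(1+|z|^2)$ therefore has a maximum point, at which $6Q\le\tilde LQ\le s\sup\tilde L\ln(1+|z|^2)$. This supremum is finite, and letting $s\to0$ gives $Q\le0$.
\end{proof}

\begin{lem}\label{lem:rough}
If $k(\lambda)\le K$, then $|u|\le Cr^2$ and $|\nabla u|\le Cr$.
\end{lem}

\begin{proof}
The kernel of $P^p_t$ with respect to $\gamma$ is given by Mehler's formula: with $s=e^{-t}$,
\begin{equation}\label{eq:mehler}
\Gamma_t(p,p')=(1-s^2)^{-d/2}\exp\Big(b\Big[\frac{2p\cdot p'}s-|p|^2-|p'|^2\Big]\Big),\qquad b=\frac{\beta s^2}{2(1-s^2)} .
\end{equation}
Its maximum in $p'$ is $(1-s^2)^{-d/2}e^{\beta|p|^2/2}$. Since $\bar h\le K\le e^d$ and $\beta r^2=2d$, it follows that $P_1h\le e^{Cd}$ on $\Sigma_\theta$. Next,
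\[
L(h^2)=2h(g\,\partial_ah-\beta fh)+2\beta^{-1}|\nabla h|^2\ge-\beta\big(\tfrac12g^2+2|f|\big)h^2\ge-Cd\,h^2 .
\]
Hence $h^2\le e^{Cd}P_1(h^2)\le e^{Cd}\|h\|_\infty P_1h$. At a maximum point of $h$ in $\Sigma_\theta$, this gives $\|h\|_\infty\le e^{Cd}$, that is $u\le Cr^2$.

Lemma~\ref{lem:bernstein} now applies with a constant $\Psi=Cr^2$. It gives $|\nabla u|^2\le\Psi-9u$, so that $\sqrt{\Psi-9u}$ is $\frac92$-Lipschitz. We have $\bar h\ge1$, $h\le e^{Cd}$ and $\gamma(|p|>Rr)\le2^{d/2}e^{-R^2d/2}$ for all $R>0$. So for each $a$ there is a point $p$ with $|p|\le Cr$ and $h(a,p)\ge1/2$. At this point $\Psi-9u\le Cr^2$. The Lipschitz bound then gives $\Psi-9u\le Cr^2$ on $\Sigma_\theta$, hence everywhere by Lemma~\ref{lem:basic}. Both claims follow.
\end{proof}

In particular $\|\nabla h\|_\infty\le C\beta re^{C\beta r^2}\le e^\beta$ when $k(\lambda)\le K$. A synchronous coupling of Ornstein--Uhlenbeck processes then yields
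\begin{equation}\label{eq:mix}
|P^p_th(a,p)-\bar h(a)|\le e^{\beta-t}(|p|+1).
\end{equation}

\begin{lem}\label{lem:lower}
If $k(\lambda)\le K$, then $S\ge-\beta^{-3}h$ and $h\ge1/2$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:rough}, $U'-\partial_au\ge\ell_1/2$ on $\Sigma_\theta$. Therefore
\[
\frac Sh=\beta g(U'-\partial_au)-\partial_ag\ge\lambda r^2\chi\,\Big(\frac{\beta\ell_1}2\zeta^4-C\zeta^3\Big)\ge-Cr^2\beta^{-3}\ge-\beta^{-3}.
\]
Thus $Lh\le\beta^{-3}h$, and $h\ge e^{-1/\beta}P_{\beta^2}h$. By~\eqref{eq:mix}, on $\Sigma_\theta$ the right-hand side is at least $e^{-1/\beta}(1-2e^{\beta-\beta^2})\ge1/2$. We conclude with Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Estimates which are uniform in the temperature}
\label{subsec:fine}

Lemma~\ref{lem:rough} allows $h$ to be exponentially large. We now show that $h$ is bounded on the half-space $\{\bv\cdot p\le0\}$. Let $\Gamma^*_t(p,p')$ be the average of $\Gamma_t(p,Op')$ over the orthogonal transformations $O$ that fix $\bv$. We will use the classical bound
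\begin{equation}\label{eq:sphere}
\IE\,e^{w\cdot\Theta}\le e^{|w|^2/(2(d-1))}
\end{equation}
for $w\in\IR^{d-1}$ and $\Theta$ uniform on the unit sphere of $\IR^{d-1}$.

\begin{lem}\label{lem:kernel}
If $\bv\cdot p\le0$, $p'\in\IB$ and $t>0$, then $\Gamma^*_t(p,p')\le\min(1,e^t/|p|)$.
\end{lem}

\begin{proof}
We use the notation of~\eqref{eq:mehler}, and write $p_\perp$ for the component of $p$ orthogonal to $\bv$. We have $(1-s^2)^{-d/2}\le e^{bd/\beta}=e^{br^2/2}$. Also $|p'|\ge\bv\cdot p'\ge9r/10$ and $|p'_\perp|\le r/10$. Hence
\[
\Gamma_t(p,p')\le\exp\Big(b\Big[\frac{2p_\perp\cdot p'_\perp}s-|p|^2-\frac{r^2}4\Big]\Big).
\]
If $s^2\ge1/2$, the bracket is at most $|p'_\perp|^2/s^2-r^2/4\le0$. If $s^2\le1/2$, then $b\le\beta s^2$, and by~\eqref{eq:sphere} the average of $\exp(2b\,p_\perp\cdot Op'_\perp/s)$ is at most
\[
\exp\Big(\frac{b^2|p|^2r^2}{50s^2(d-1)}\Big)\le\exp\Big(\frac{b|p|^2d}{25(d-1)}\Big)\le e^{b|p|^2}.
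\]
So $\Gamma^*_t\le1$ in both cases. Finally, if $s|p|\ge1$, the bracket is at most $-|p|^2/2$, and $\Gamma_t\le\exp(-\beta s^2|p|^2/4)\le1/(s|p|)$.
\end{proof}

\begin{lem}\label{lem:half}
If $k(\lambda)\le K$, then $P^p_th(a,p)\le8K$ for all $t\ge0$, $a\in\IR$ and $p$ with $\bv\cdot p\le0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:lower}, $\overline{S_+}\le\bar S+\beta^{-3}K$. Recall that $\bar S=-L^a\bar h$. If $0\le t_2-t_1\le\beta^2$, it follows that
\begin{equation}\label{eq:green}
\int_{t_1}^{t_2}P^a_{t'}\overline{S_+}\,\dd t'\le P^a_{t_1}\bar h-P^a_{t_2}\bar h+K/\beta\le2K .
\end{equation}
Let $T_0=(\ln|p|-t)_+$ and $T=T_0+\beta^2$, and apply $P^p_t$ to~\eqref{eq:duhamel}:
\[
P^p_th=P^a_TP^p_{T+t}h+\int_0^TP^a_{t'}P^p_{t'+t}S\,\dd t' .
\]
At $(a,p)$, the first term is at most $2K$ by~\eqref{eq:mix}. In the second one, the symmetry of $S$ allows us to replace $\Gamma$ by $\Gamma^*$. Lemma~\ref{lem:kernel} then gives
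\[
P^p_{t'+t}S(\cdot,p)\le\min(1,e^{t'-T_0})\,\overline{S_+} .
\]
Apply~\eqref{eq:green} on $[T_0,T]$ and on the intervals $[T_0-j-1,T_0-j]\cap\IR_+$, $j\ge0$. The integral is at most $2K(1+\sum_{j\ge0}e^{-j})\le6K$.
\end{proof}

The next proposition is the main estimate of the paper. We write
\[
\sigma=\bv\cdot p,\qquad\ell=U'(a),
\]
and we denote by $\sigma_+,\ell_+,\ell_-$ their positive and negative parts.

\begin{prop}\label{prop:fine}
Assume that $k(\lambda)\le K$. Then
\begin{equation}\label{eq:fine0}
\tfrac12\le h\le24K\exp(C\beta r\,\sigma_+\ell_+)\qquad\text{on }\{\sigma\le1+\ell_-\},
\end{equation}
and, on the whole space,
\begin{equation}\label{eq:fine1}
|\nabla u|^2\le Cr(\sigma^2+\ell^2)+\frac{27\ln(24K)}\beta .
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1:} Let $\dd a_t=-U'(a_t)\dd t+\sqrt{2/\beta}\,\dd W_t$ with $a_0=a$, and let $\tau$ be the hitting time of $J$, which is almost surely finite. The function $h$ is bounded, $Lh=0$ when $a\notin J$, and the two components of the unperturbed process are independent. Hence $h(a,p)=\IE[P^p_\tau h(a_\tau,p)]$.

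By Lemma~\ref{lem:rough} and a synchronous coupling, $\ln P^p_th$ is $C\beta re^{-t}$-Lipschitz in $p$. Comparing $p$ with $p-\sigma_+\bv$ and using Lemma~\ref{lem:half}, we obtain
\begin{equation}\label{eq:step1}
h(a,p)\le8K\,\IE\exp(\omega e^{-\tau}),\qquad\omega=C\beta r\sigma_+ .
\end{equation}

\noindent\textbf{Step 2:} We claim that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:tail}
\IP(e^{-\tau}>s)\le2\exp\big(-c_1\beta(1+\ell_-)s\big)\qquad\text{for all }s>s_0:=2\ell_+/\ell_1 .
\end{equation}
We may assume that $s=e^{-T}<1$. Let $\phi_t$ solve $\dot\phi_t=-U'(\phi_t)$ with $\phi_0=a$. Since $|U''|\le1/8$, we have $U'(\phi_t)\le\ell_+e^{t/8}-\ell_-e^{-t/8}$. As $\ell_+e^T\le\ell_1/2$, for $t\le T$ this gives
\[
\ell_1-U'(\phi_t)\ge\frac{\ell_1}2(1+\ell_-)e^{-T/8}.
\]
By Gronwall's lemma, $|a_t-\phi_t|\le e^{T/8}\sqrt{2/\beta}\,\sup_{[0,T]}|W|$ for $t\le T$. Since $U'(a_\tau)\ge\ell_1$, the event $\{\tau\le T\}$ forces
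\[
\sup_{[0,T]}|W|\ge c\sqrt\beta\,(1+\ell_-)e^{-T/4}.
\]
This has probability at most $2\exp(-c^2\beta(1+\ell_-)^2e^{-T/2}/(2T))$. Using $T\le e^{T/2}$, we get~\eqref{eq:tail}.

If $\sigma\le1+\ell_-$, then $2\omega\le c_1\beta(1+\ell_-)$ because $r$ is small. Therefore
\[
\IE\exp(\omega e^{-\tau})\le e^{\omega s_0}+\int_{s_0}^\infty2\omega e^{-\omega s}\,\dd s\le3e^{\omega s_0}.
\]
Together with~\eqref{eq:step1} and Lemma~\ref{lem:lower}, this proves~\eqref{eq:fine0}.

\medskip
\noindent\textbf{Step 3:} Let $\Psi=C_2r(\sigma^2+\ell^2)+18\ln(24K)/\beta$. For a large absolute constant $C_2$ we have $18u\le\Psi$: this follows from~\eqref{eq:fine0} where $\sigma\le1$, and from $u\le Cr^2$ where $\sigma\ge1$. On $\Sigma_\theta$ we have $\Psi\ge C_2r\ell_1^2\ge C_1r^2$. Finally,
\[
L(\sigma^2)\le\frac2\beta,\qquad L(\ell^2)\le\frac{\ell^2}4+\frac C\beta,\qquad|\nabla\Psi|^2\le4C_2r\,\Psi,
\]
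so that $L\Psi+2|\nabla\Psi|^2\le2\Psi$ for small $r$. Lemma~\ref{lem:bernstein} and the bound $u\ge-\beta^{-1}\ln2$ give~\eqref{eq:fine1}.
\end{proof}

\subsection{Choice of the amplitude}
\label{subsec:amplitude}

\begin{prop}\label{prop:amplitude}
There exists $\lambda_*\in(0,\Lambda)$ such that $k(\lambda_*)=K$ and $k\le K$ on $[0,\lambda_*]$. For $\lambda=\lambda_*$, one has $\mu_\cF(x>3/2)\ge1-1/K$.
\end{prop}

\begin{proof}
\textbf{Step 1:} We show that $k(\Lambda)>K$, by a test function argument of Donsker--Varadhan type. Suppose that $\lambda=\Lambda$ and $k(\Lambda)\le K$, so that Lemmas~\ref{lem:rough} and~\ref{lem:lower} apply.

Consider a cube in $\IR^d$ with centre $r\bv$ and side $r/(10\sqrt d)$. It is contained in $\{|p-r\bv|\le r/20\}$. Let $\psi$ be its first Dirichlet eigenfunction, extended by zero, with $\int\psi^2\dd p=1$. Then $\int|\nabla\psi|^2\dd p=100\pi^2d^2/r^2=25\pi^2\beta^2r^2$, so that
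\[
E:=\frac14\int|2\beta^{-1}\nabla\psi+p\,\psi|^2\dd p=\frac{I(\psi^2|\gamma)}{4\beta^2}\le300\,r^2 .
\]
Let $\hat u(a)=\int u(a,p)\psi(p)^2\dd p$. Lemma~\ref{lem:lower} gives $\beta\hat u\ge-\ln2$. Jensen's inequality and $LSI(\beta)$ for $\gamma$ give
\[
\beta\hat u\le\cH(\psi^2|\gamma)+\ln\bar h\le2\beta E+\ln K .
\]
Since $\ln(2K)\le d$, the oscillation of $\hat u$ is at most $601\,r^2$.

On the other hand, an integration by parts yields
\[
\int(L^pu+|\nabla_pu|^2)\psi^2\dd p=\int\Big(|\psi\nabla_pu|^2-\psi\nabla_pu\cdot(2\beta^{-1}\nabla\psi+p\,\psi)\Big)\dd p\ge-E .
\]
For $a\in J'$ and $p$ in the cube, $g$ equals $g_0:=\Lambda r^2$, and $f=g_0U'$. Integrating~\eqref{eq:u} against $\psi^2$, we get
\[
(U'+g_0)\,\hat u'\ge g_0U'-E+\beta^{-1}\hat u''\qquad\text{on }J' .
\]
Divide by $U'+g_0$ and integrate over $J'$, using $g_0\le\ell_1\le U'$. The term with $\hat u''$ is integrated by parts, and contributes $O(r/\beta)=O(r^3)$ because $|\hat u'|\le Cr$. We obtain
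\[
601\,r^2\ge\frac{\Lambda r^2}4-\frac{150\,r^2}{\ell_1}-Cr^3=625\,r^2-Cr^3 ,
\]
which is false for small $r$.

\medskip
\noindent\textbf{Step 2:} We have $k(0)=1$ and
\[
k(\lambda)=\frac{\mu_\cF(a>0)\,\mu_V(a<-3/2)}{\mu_\cF(a<-3/2)\,\mu_V(a>0)} .
\]
By~\eqref{eq:stab}, $k$ is continuous. We let $\lambda_*$ be the first amplitude at which $k=K$.

For this amplitude, the law of $a$ under $\mu_\cF$ is proportional to $\bar he^{-\beta U}$, where $1\le\bar h\le K$, $\bar h=1$ on $(-\infty,-3/2]$ and $\bar h=K$ on $[-1/2,\infty)$. As $\beta\to\infty$, it converges to $(\delta_{-a_*}+K\delta_{a_*})/(1+K)$, uniformly in $d$. The process $p$ is not affected by the perturbation, so $p_1\sim\mathcal N(0,1/\beta)$. Now $x=a\cos\alpha+p_1\sin\alpha$, $a_*\cos\alpha>1.8$ and $K/(1+K)>1-1/K$. The last claim follows for small $r_0$.
\end{proof}

\section{Log-Sobolev inequality for the conditional measures}
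\label{sec:lsi}

We prove a dimension-free perturbation lemma in Section~\ref{subsec:perturb}, and combine it with Proposition~\ref{prop:fine} in Section~\ref{subsec:fibres} to obtain the following result.

\begin{prop}\label{prop:lsi}
There exists $\rho_0\in(0,1/2]$, depending only on $K$, with the following property. If $\alpha\in(0,1/4]$, $r\le r_0(K,\alpha)$ and $k(\lambda)\le K$, then for every $x\in\IR$ the conditional measure $\mu_{\cF,x}$ associated with the force~\eqref{eq:force} satisfies $LSI(\rho_0\beta)$.
\end{prop}

\subsection{An intermediate result}
\label{subsec:perturb}

The next lemma is a quantitative special case of the perturbation theory of Aida and Shigekawa~\cite{AS}. The proof of the Poincar\'e inequality follows the Lyapunov method of~\cite{BBCG}.

\begin{lem}\label{lem:perturb}
Let $m\propto\exp(-\Phi(q)-|q'|^2/2)$ be a probability measure on $\IR^2\times\IR^{d-2}$, where $\Phi$ is smooth, $\nabla\Phi(0)=0$ and $3/4\le\nabla^2\Phi\le1$. Let $w$ be a smooth function such that
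\[
w\ge-1,\qquad w(0,q')=0,\qquad|\nabla w(q,q')|\le\tfrac14|q|+B .
\]
Then $\nu\propto e^wm$ satisfies a log-Sobolev inequality whose constant depends only on $B$.
\end{lem}

\begin{proof}
We write $C_B$ for constants depending only on $B$. Note that $|w|\le|q|^2/8+B|q|$, so $\nu$ is well defined and has Gaussian tails. Let $\varphi$ be smooth and bounded, with a bounded gradient. An integration by parts in $q$ gives
\[
\int\big(\tfrac12|q|^2-B|q|\big)\varphi^2\dd\nu\le\int q\cdot\nabla_q(\Phi-w)\,\varphi^2\dd\nu=\int(2\varphi^2+2\varphi\,q\cdot\nabla_q\varphi)\,\dd\nu .
\]
By Young's inequality, there is $R_B>0$ such that
\begin{equation}\label{eq:lyap}
\int|q|^2\varphi^2\dd\nu\le\frac{R_B^2}2\int(|\nabla\varphi|^2+\varphi^2)\,\dd\nu .
\end{equation}
With $\Omega=\{|q|\le R_B\}$, this implies
\begin{equation}\label{eq:local}
\int\varphi^2\dd\nu\le2\int_\Omega\varphi^2\dd\nu+\int|\nabla\varphi|^2\dd\nu .
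\end{equation}
The set $\Omega$ is convex. By the Brascamp--Lieb inequality, the normalized restriction of $m$ to $\Omega$ has a spectral gap at least $3/4$. Since $|w|\le C_B$ on $\Omega$, the normalized restriction of $\nu$ has a spectral gap at least $1/C_B$. Applying~\eqref{eq:local} to $\varphi$ minus its mean on $\Omega$, we obtain a Poincar\'e inequality for $\nu$ with constant $C_B$.

Taking $\varphi=1$ in~\eqref{eq:local} gives $\nu(\Omega)\ge1/2$. Hence $\int e^w\dd m\le C_B$, and $\ln(\dd\nu/\dd m)\ge-C_B$. If $\int\varphi^2\dd\nu=1$, then $LSI(3/4)$ for $m$ and~\eqref{eq:lyap} yield
\[
\cH(\varphi^2\nu|\nu)\le\cH(\varphi^2\nu|m)+C_B\le\frac23\int|2\nabla\varphi+\varphi\nabla w|^2\dd\nu+C_B\le C_B\int|\nabla\varphi|^2\dd\nu+C_B .
\]
Rothaus' lemma concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lsi}}
\label{subsec:fibres}

\begin{proof}
Fix $x$ and write $y=(y_1,y')$. The measure $\mu_{\cF,x}$ is proportional to $h(x,y)e^{-\beta V(x,y)}\dd y$. The function $V(x,\cdot)$ is the sum of $|y'|^2/2$ and of a function of $y_1$, with
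\[
\partial_{y_1}V=p_1\cos\alpha-U'(a)\sin\alpha,\qquad\partial^2_{y_1}V=\cos^2\alpha+U''(a)\sin^2\alpha\in[3/4,1].
\]
Let $y^*=(y_1^*,0)$ be its minimizer, and let $\sigma^*,\ell^*$ be the values of $\sigma,\ell$ at $(x,y^*)$. At this point $p_1=\ell^*\tan\alpha$, so that
\begin{equation}\label{eq:mode}
\sigma^*=-\kappa\ell^*,\qquad\kappa=\frac{\tan\alpha}{\sqrt2}\in(0,1/3].
\end{equation}
Thus $\sigma^*$ and $\ell^*$ have opposite signs, which is the reason for the choice of $\bv$. Set
\[
q=(y_1-y_1^*,\ \theta\cdot y')\in\IR^2,\qquad R=\max(\kappa|\ell^*|,\beta^{-1/2}).
\]
For all $y$, we have $|\sigma-\sigma^*|\le|q|$ and $|\ell-\ell^*|\le|q|$.

\medskip
\noindent\textbf{Step 1:} We show that $1/2\le h\le72K$ when $|q|\le R$.

Suppose first that $R=\kappa|\ell^*|$. If $\ell^*>0$, then $\sigma\le0$ by~\eqref{eq:mode}. If $\ell^*<0$, then $\ell\le-(1-\kappa)|\ell^*|$ and $\sigma\le2\kappa|\ell^*|\le\ell_-$. In both cases~\eqref{eq:fine0} applies, and $\sigma_+\ell_+=0$.

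Suppose now that $R=\beta^{-1/2}$. Then $|\sigma|\le2R\le1$ and $|\ell|\le2R/\kappa$. So~\eqref{eq:fine0} applies, and its exponent is at most $4Cr/\kappa\le1$.

\medskip
\noindent\textbf{Step 2:} When $|q|\ge R/2$, we have $|\sigma|\le3|q|$ and $|\ell|\le3|q|/\kappa$. For $r$ small in terms of $\alpha$, the estimate~\eqref{eq:fine1} gives
\[
|\nabla\ln h|\le\frac\beta4|q|+\sqrt{27\beta\ln(24K)} .
\]

\noindent\textbf{Step 3:} Let $\eta$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, with $|\eta'|\le3$. Define $w=\eta(|q|/R)\ln h$, as a function of $y$. It vanishes when $q=0$, and $w\ge-\ln2$ by Lemma~\ref{lem:lower}. Steps 1 and 2 and the bound $R\ge\beta^{-1/2}$ give
\[
|w-\ln h|\le\ln(72K),\qquad|\nabla_yw|\le\frac\beta4|q|+B\sqrt\beta,
\]
where $B=\sqrt{27\ln(24K)}+3\ln(72K)$.

In the variable $\sqrt\beta(y-y^*)$, and after a rotation of $y'$, the measure proportional to $e^{w-\beta V(x,\cdot)}$ satisfies the hypotheses of Lemma~\ref{lem:perturb}. Scaling back and applying the Holley--Stroock lemma, we find that $\mu_{\cF,x}$ satisfies $LSI(\rho_0\beta)$, with $\rho_0$ depending only on $K$. We may assume that $\rho_0\le1/2$.
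\end{proof}

\section{Complexity bounds}
\label{sec:complexity}

Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are proved in Section~\ref{subsec:pf1}. Theorems~\ref{thm:arrhenius} and~\ref{thm:np} follow in Sections~\ref{subsec:pf2} and~\ref{subsec:pf3}, and Proposition~\ref{prop:small} in Section~\ref{subsec:pf4}.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
\label{subsec:pf1}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters are chosen in the following order. Take $K=1/\delta$, then $\rho_0$ from Proposition~\ref{prop:lsi}, then a rational $\alpha\in(0,\rho_0/2]$, and then $r_0$. Finally, let
\[
d=\lfloor\min(n-1,c_0\beta\varepsilon)\rfloor,
\]
so that $r^2\le2c_0\varepsilon$. For $c_0=c_0(\delta)$ small enough, we have $r\le r_0$, and~\eqref{eq:gbounds} gives the bounds on $G$. For $D$ large enough, we have $d\ge\max(4,\ln(2K))$ and $d\ge c_0D/2$.

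Let $\cF^{\theta,+}$ be given by~\eqref{eq:force} with $\lambda=\lambda_*$ on the first $d+1$ coordinates, and by $-y_j$ on each remaining coordinate $y_j$. Let $\cF^{\theta,-}(z)=-\cF^{\theta,+}(-z)$. Since $V$ is even, it suffices to treat the sign $+$.

\medskip
\noindent\textbf{Points (i) and (ii).} Assumption~\ref{assu:reg} holds as in Section~\ref{subsec:construction}. Assumption~\ref{assu:rc}(i) follows from $\nabla^2_yV\ge3/4$ and $|\nabla g|\le1/4$. The additional coordinates are independent Gaussian variables under the steady state, so Assumption~\ref{assu:rc}(ii) follows from Proposition~\ref{prop:lsi} by tensorization. For Assumption~\ref{assu:rc}(iii), note that $\partial_x\partial_{y_1}V=(1-U'')\sin\alpha\cos\alpha$. Hence
\[
|\nabla_y\cF_1|\le\tfrac98\alpha+Cr\le2\alpha\le\rho_0 .
\]
Point (ii) is Proposition~\ref{prop:amplitude}.

\medskip
\noindent\textbf{Point (iii).} The force $\cF^{\theta,+}$ coincides with $-\nabla V$ outside the closed set $\Sigma_\theta\times\IR^{n-d-1}$. At a point of this set, $y'=(y_2,\dots,y_d)$ satisfies
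\begin{equation}\label{eq:hidden}
\big|y'-r\theta/\sqrt2\big|\le r/10 .
\end{equation}
This forces $y'\ne0$ and $\theta\cdot y'/|y'|\ge\sqrt{49/50}$. For a fixed point and a uniform $\theta$, by~\eqref{eq:sphere} and Markov's inequality, this has probability at most $e^{-0.49(d-1)}\le e^{-d/3}$.

Run an algorithm with $N\le e^{d/6}$ evaluations on $-\nabla V$. The points it chooses are independent of $\theta$. With probability at least $1-Ne^{-d/3}\ge1-e^{-d/6}$, none of them satisfies~\eqref{eq:hidden}. On this event, by induction on the number of evaluations, the run on $\cF^{\theta,+}$ with the same seed is identical. This proves (iii) with $c=c_0/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Increasing $C$, we may assume that $e^{-cD}\le\delta$. By (iii), for each sign there is a fixed $\theta$ for which the outputs on $\cF^{\theta,\pm}$ and on $-\nabla V$ differ with probability at most $\delta$.

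If the output is a point, choose the sign so that, on $-\nabla V$, it belongs to $\{\pm x>0\}$ with probability at most $1/2$. On $\cF^{\theta,\pm}$ this probability is at most $1/2+\delta$, while the steady state gives this set a mass at least $1-\delta$.

If the output is a number $\hat\Delta$, choose the sign so that, on $-\nabla V$, $\pm\hat\Delta\ge0$ with probability at least $1/2$. By (ii), $\pm\Delta_{\cF^{\theta,\pm}}\le-\beta^{-1}\ln(\delta^{-1}-1)$, which concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arrhenius}}
\label{subsec:pf2}

\begin{proof}
The lower bound is Corollary~\ref{cor:main} with $\delta=1/10$ and $\varepsilon=1$.

\medskip
\noindent\textbf{Direct simulation.} Apply Girsanov's theorem to $Z_t+(1-t)(z'-z)$, where $Z_0=z$. With Pinsker's inequality, it gives $\|\delta_zP^\cF_1-\delta_{z'}P^\cF_1\|_{TV}\le C\sqrt\beta\,|z-z'|$. Combining this with~\eqref{eq:eberle} and $W_1(\delta_0,\mu_\cF)\le C\sqrt n$, we get $\|\delta_0P^\cF_T-\mu_\cF\|_{TV}\le1/8$ for some $T\le e^{C\beta}\ln(2n)$.

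For $Z_0=0$ and $|t-t'|\le1$, we have $\IE|Z_t-Z_{t'}|^2\le Cn|t-t'|$. By Girsanov's theorem, the relative entropy of the law of $(Z_t)_{t\le T}$ with respect to that of the continuous-time Euler scheme with step $s\le1$ is at most $C\beta nTs$. Hence $C\beta nT^2\le n^2e^{C\beta}$ steps suffice.

\medskip
\noindent\textbf{Conservative forces.} We use thermodynamic integration. Let $\cF=-\nabla\tilde V$. The function $\tilde V(x,\cdot)$ has a Hessian between $1/2$ and $2$, and its minimizer has norm at most $4|x|$. For such a potential, gradient descent followed by the unadjusted Langevin algorithm samples $\mu_{\cF,x}$ within total variation distance $s$, with a number of evaluations polynomial in $n$, $\beta$, $|x|$ and $1/s$~\cite{Dalalyan}.

Choose $R=C\sqrt n$ such that $\mu_\cF(|x|>R)\le1/100$. By the Poincar\'e inequality, the variance of $\cF_1$ under $\mu_{\cF,x}$ is at most $8/\beta$. Hence
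\[
|A''_\cF(x)|=\Big|\int\partial_x^2\tilde V\,\dd\mu_{\cF,x}-\beta\,\mathrm{Var}_{\mu_{\cF,x}}(\cF_1)\Big|\le10 .
\]
Take a grid of $[-R,R]$ with mesh $c/(\beta R)$. By~\eqref{eq:meanforce} and Chebyshev's inequality, polynomially many exact conditional samples determine $A'_\cF$ within $c/(\beta R)$ at all grid points, with probability at least $99/100$. For small $c$, integration then gives $\beta A_\cF$ on $[-R,R]$ within $1/100$, up to an additive constant.

Draw $x$ from the resulting approximate marginal, and then $y$ from $\mu_{\cF,x}$. Replacing all exact samples by approximate ones, with $1/s$ polynomially large, adds an error of at most $1/100$. The total error is less than $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\label{subsec:pf3}

\begin{proof}
We use the construction with $K=10$, and with cutoffs $\zeta,\chi$ that are computable in polynomial time. Let $\mathsf B$ be a Boolean circuit with $j$ inputs, where $j$ is large. Take a code $\mathsf C:\{0,1\}^j\to\{-1,1\}^{d-1}$, with $d$ polynomial in $j$, that can be encoded and decoded in polynomial time from a fraction $1/50$ of errors. Concatenated codes have these properties~\cite{Forney}. Let $r\le r_0$ be the inverse of a fixed integer, with $\Lambda r^2\le\varepsilon$. Set $n=d+1$ and $\beta=2d/r^2$.

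By~\eqref{eq:stab} and Proposition~\ref{prop:amplitude}, rounding $\lambda_*$ down to $O(\beta)$ binary digits gives an amplitude $\lambda$ with $k(\lambda)\le K$ and $\mu_\cF(x>0)\ge4/5$. As in Section~\ref{subsec:pf1}, the corresponding force satisfies Assumptions~\ref{assu:reg} and~\ref{assu:rc}. The number $\lambda$ depends only on $j$, and we take it as advice.

For $\mathsf s\in\{0,1\}^j$, let $g_{\mathsf s}$ be the function in~\eqref{eq:force} with $\theta=\mathsf C(\mathsf s)/\sqrt{d-1}$. Define
\[
\cF_{\mathsf B}=-\nabla V+\sum_{\mathsf s:\ \mathsf B(\mathsf s)=1}g_{\mathsf s}\,\be .
\]
If $g_{\mathsf s}(z)\ne0$, then~\eqref{eq:hidden} holds. Each coordinate at which the sign of $y'$ differs from $\mathsf C(\mathsf s)$ contributes at least $r^2/(2(d-1))$ to $|y'-r\theta/\sqrt2|^2$. So there are at most $(d-1)/50$ such coordinates, and decoding the signs of $y'$ returns $\mathsf s$. Thus $\cF_{\mathsf B}(z)$ is computed with one decoding, one evaluation of $\mathsf B$ and at most one term of the sum. This gives a program of polynomial length for $\cF_{\mathsf B}$.

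If $\mathsf B$ has no satisfying assignment, then $\cF_{\mathsf B}=-\nabla V$ and $\mu_{\cF_{\mathsf B}}(x>0)=1/2$. If it has exactly one, then $\mu_{\cF_{\mathsf B}}(x>0)\ge4/5$. In both cases the force meets the conditions of the theorem, so the algorithm distinguishes them. By the Valiant--Vazirani theorem~\cite{VV}, satisfiability reduces to this task in randomized polynomial time. Hence $\mathsf{NP}\subset\mathsf{BPP/poly}$, and this class equals $\mathsf{P/poly}$ by Adleman's argument~\cite{Adleman}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}
\label{subsec:pf4}

\begin{proof}
Let $G=\cF+\nabla V$ and $\varepsilon=\|G\|_\infty$. We may assume that $\beta\varepsilon\le1$. Let $\nu$ be the law of $a$ under $\mu_\cF$, and let $\hat G(a)$ be the conditional mean of $G\cdot\be$ given $a$. The stationary equation shows that the flux $\beta^{-1}\nu'+(U'-\hat G)\nu$ is constant. This constant is zero because $\nu$ has a finite first moment. Hence $\nu\propto e^{-\beta U+w}$, with $|w(a)|\le\beta\varepsilon|a|$. Since $\int|a|e^{|a|}\dd\mu_V\le C$, we get $\|\nu\otimes\gamma-\mu_V\|_{TV}\le C\beta\varepsilon$, where $\gamma=\mathcal N(0,\beta^{-1}\mathrm{Id})$ on $\IR^{n-1}$.

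For drifts of linear growth with a bounded difference, one has $I(\mu_\cF|\mu_V)\le\beta^2\int|G|^2\dd\mu_\cF$, see~\cite{BKS}. Applying $LSI(\beta)$ for $\gamma$ conditionally on $a$, we obtain $\cH(\mu_\cF|\nu\otimes\gamma)\le\beta\varepsilon^2/2$. Pinsker's inequality gives $\|\mu_\cF-\nu\otimes\gamma\|_{TV}\le\sqrt\beta\,\varepsilon/2$, which concludes the proof.
\end{proof}

\end{document}
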